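# The rate of convergence of convex sparse sliced inverse regression: one direction versus several

Claude

*Autonomous unpublished manuscript*

## Abstract

The convex formulation of sparse sliced inverse regression is known to estimate the central subspace with error at most of order $s(\log d/n)^{1/2}/\lambda$. Here $s$ of the $d$ covariates are active and $\lambda$ is the signal strength. This guarantee needs a sample size quadratic in $s$. We ask what the error actually is when the estimator is computed from a moderate number of slices. We show that the unmodified estimator is consistent as soon as $r=\{s\log d/(n\lambda)\}^{1/2}$ tends to zero. For one direction, it attains the minimax rate $r$ without a refinement step. For any fixed number of directions, its error is at most of order $\min(r^{2/3},s^{1/2}r)$. Both rates are attained by a data-driven tuning parameter. Finally, we give a Gaussian model with two directions in which no tuning parameter improves on the second rate by more than a logarithmic factor.

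## 1 Introduction

Let $y$ be a scalar response and $x\in\mathbb R^d$ a covariate vector, observed $n\le d$ times. Sufficient dimension reduction supposes that
$$
y\perp\!\!\!\perp x\mid V^Tx \tag{1}
$$
for some $V\in\mathbb R^{d\times K}$. The target is the central subspace $\mathcal V=\mathrm{span}(V)$. Sliced inverse regression estimates it from the means of $x$ within $H$ slices of the response (Li, 1991). In high dimensions one assumes that only $s$ rows of $V$ are non-zero.

Let $\lambda$ denote the order of the non-zero generalized eigenvalues, and write
$$
r=\Big(\frac{s\log d}{n\lambda}\Big)^{1/2},\qquad r_H=\frac{s(H\log d)^{1/2}}{n\lambda}.
$$
When $s\le d^{1-c}$, the minimax rate is $r$ for $K=1$, and also for fixed $K$ and $\lambda$ (Lin et al., 2021). The lasso-based method of Lin et al. (2019) attains it when $d=o(n^2\lambda^2)$. Gaynanova (2020) analysed a regression-based method for categorical responses, and Huang et al. (2023) studied growing $K$.

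Tan et al. (2018a) proposed to estimate $\mathcal V$ by a single semidefinite program, following Vu et al. (2013) and Gao et al. (2017). They proved the error bound $Cs(\log d/n)^{1/2}/\lambda$ for $n\ge Cs^2\log d/\lambda^2$. Tan et al. (2018b) obtained the same order for general sparse generalized eigenvalue problems. Relaxations of this kind have since served mainly as rough initial estimators, to be refined by a second algorithm (Tan et al., 2018b; Tan et al., 2020; Gao and Ma, 2023). The quadratic sample size appears natural, because a similar barrier is known for semidefinite relaxations of sparse principal component analysis (Krauthgamer et al., 2015).

The theorem of Tan et al. (2018a) is proved for slices of two observations, whereas their simulations use five slices. An analysis through the max norm gives the same bound in both cases. In this paper we show that much more is true in the second case, and that the answer depends on $K$.

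1. For $K=1$ the error is $O(r+r_H)$. This is the minimax rate whenever $H\le n\lambda/s$.
2. For fixed $K$ the error is $O\{\min(r^{2/3},s^{1/2}r)+r_H\}$. For $H\le\log d$, the required sample size therefore falls from $s^2\log d/\lambda^2$ to $s\log d/\lambda$.
3. For $K=2$ the rate $\min(r^{2/3},s^{1/2}r)$ is sharp up to a factor $(\log d)^{2/3}$, simultaneously for all tuning parameters.

The upper bounds allow a general unknown covariance matrix and exponentially large $d$. To our knowledge they are the first guarantees for this estimator below the quadratic sample size, and the third result is the first lower bound on its rate.

## 2 A Review on Convex Sparse Sliced Inverse Regression

### 2.1 Estimators for the conditional covariance

Let $(y_i,x_i)$, $i=1,\dots,n$, be independent copies of $(y,x)$. Let $\Sigma=\mathrm{cov}(x)$, and take $E(x)=0$ and $V^T\Sigma V=I_K$ without loss of generality. Let $S$ be a set of $s$ indices containing the non-zero rows of $V$.

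Let $X$ have rows $n^{-1/2}(x_i-\bar x)^T$, so that $\hat\Sigma=X^TX$. Divide the observations into $H$ equal slices according to the order of the $y_i$, where $2\le H\le n/2$. Let $J$ be the $n\times n$ centring matrix. Let $P$ be the projection onto centred vectors that are constant on slices.

Tan et al. (2018a) consider two estimators of $\mathrm{cov}\{E(x\mid y)\}$. The sliced estimator is $\hat M=X^TPX$. The paired-difference estimator is $\hat M=X^T(2P-J)X$, with $H=n/2$. Both have the form
$$
\hat M=X^TWX+a\hat\Sigma,\qquad a\ge0.
$$
In the first case take $a=(H-1)/(n-1)$ and $W=P-aJ$. In the second take $a=0$ and $W=2P-J$. Then $W=JWJ$ depends only on the responses, and for all unit vectors $u$,
$$
\|W\|_{\rm sp}\le1,\quad \|W\|_F^2\le2H,\quad \sum_i|W_{ii}|\le1,\quad \|Wu\|_2^2\le|u^TWu|+2H/n. \tag{2}
$$
The last inequality follows from $W^2=(1-2a)W+a(1-a)J$ in the first case, and is trivial in the second.

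### 2.2 The convex formulation

We write $\|\cdot\|_1$ and $\|\cdot\|_{\max}$ for entrywise norms, and $\langle\cdot,\cdot\rangle$ for the trace inner product. For $\rho>0$, the estimator $\hat\Pi$ of Tan et al. (2018a) is any solution of
$$
\text{maximize }\ \mathcal L(\Pi)=\langle\hat M,\Pi\rangle-\rho\|\Pi\|_1\quad\text{subject to }\ \Pi\succeq0,\quad X\Pi X^T\preceq I,\quad \mathrm{tr}(X\Pi X^T)\le K. \tag{3}
$$
Let $\hat{\mathcal V}_\rho$ be the span of $K$ leading eigenvectors of $\hat\Pi$, omitting any with eigenvalue zero. Its error is $D(\mathcal V,\hat{\mathcal V}_\rho)$, the Frobenius distance between the orthogonal projections onto the two subspaces.

## 3 The Structure of the Convex Problem

### 3.1 A decomposition of the objective

As in Gao et al. (2017), let $\tilde V=V(V^T\hat\Sigma V)^{-1/2}$. Then $\tilde\Pi=\tilde V\tilde V^T$ is feasible for (3). Define
$$
U=X\tilde V,\qquad Q=J-UU^T,\qquad B=X^TU,\qquad R=QX.
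$$
The matrix $U$ has orthonormal columns, and $X=UB^T+R$. Hence $\hat\Sigma=BB^T+R^TR$ and
$$
\hat M-a\hat\Sigma=B\hat\Lambda B^T+BG^T+GB^T+N, \tag{4}
$$
where $\hat\Lambda=U^TWU$, $G=R^TWU$ and $N=R^TWR$. We repeatedly use the identities
$$
B^T\tilde V=I_K,\qquad R\tilde V=0,\qquad G^T\tilde V=0,\qquad N\tilde V=0.
$$

With few slices, $N$ is much smaller than $G$. The dominant noise in (4) then has rank at most $2K$, and the max norm does not register this.

### 3.2 The role of positive semi-definiteness

The following elementary inequalities let us bound low-rank noise by the square root of the penalty.

**Lemma 1.** *Let $\Pi\succeq0$, let $I$ be a set of indices, and let $\xi$ be supported on $I$. Then, for every $u$,*
$$
\|\Pi^{1/2}\xi\|_2\le\|\xi\|_\infty\|\Pi_{II}\|_1^{1/2},\qquad \|(\Pi^{1/2}u)_I\|_1\le\|u\|_2\|\Pi_{II}\|_1^{1/2}.
$$

*Proof.* The first inequality is Hölder's inequality for $\xi^T\Pi\xi$. For the second, take $\xi$ to be the sign vector of $(\Pi^{1/2}u)_I$ and apply the Cauchy–Schwarz inequality. ∎

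A first consequence is that the relaxation is exact for two slices. This adds (3) to the equivalent two-class methods of Mai and Zou (2013).

**Proposition 1.** *For the sliced estimator with $H=2$ and $K=1$, problem (3) has a solution $uu^T$. If the optimal value $\theta$ is positive, a multiple of $u$ is a lasso regression of the slice indicator on $x$.*

*Proof.* Here $P=pp^T$ and $\hat M=mm^T$, with $m=X^Tp$. If $m^T\hat\Pi m=0$, take $u=0$. Otherwise let $u=\hat\Pi m/(m^T\hat\Pi m)^{1/2}$. Then $uu^T\preceq\hat\Pi$ and $(m^Tu)^2=m^T\hat\Pi m$. Lemma 1 gives $\|u\|_1^2\le\|\hat\Pi\|_1$, so $uu^T$ is optimal.

Suppose $\theta>0$. By homogeneity, $(m^Tv)^2\le\rho\|v\|_1^2+\theta v^T\hat\Sigma v$ for all $v$, with equality at $u$. Hence $u$ minimizes the convex function $\rho\|v\|_1^2+\theta v^T\hat\Sigma v-2(m^Tu)m^Tv$. Its stationarity condition is the lasso optimality condition for $\theta u/(m^Tu)$ with response $p$. ∎

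## 4 Theoretical Results

### 4.1 Upper bounds

Throughout, $d\ge n$, and $K$ and $\kappa\ge1$ are fixed. Constants depend only on $K$ and $\kappa$. Let $z=V^Tx$ and $\epsilon=x-\Sigma Vz$.

**Assumption 1.** The eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$, and $z$ has sub-Gaussian norm at most $\kappa$. Given $z$, the vector $\epsilon$ has mean zero and sub-Gaussian norm at most $\kappa$.

The requirement $E(\epsilon\mid z)=0$ is the usual linearity condition. Assumption 1 holds for Gaussian covariates whose covariance eigenvalues are bounded away from zero and infinity.

**Assumption 2.** With probability at least $1-\pi_n$, the eigenvalues of $\hat\Lambda$ lie in $[\lambda,\kappa\lambda]$, where $0<\lambda\le1$.

This coverage condition involves only the low-dimensional data $(y_i,z_i)$. For example, let $H$ be fixed, $y$ continuous and $n\lambda\to\infty$. Suppose that the population slice means of $z$ have covariance at least $2\lambda I$, and that $\mathrm{cov}\{E(z\mid y)\}\preceq\kappa\lambda I/2$. The sample slice means then differ from the population ones by $O_p(n^{-1/2}+\lambda^{1/2}n^{-1/4})$, so $\pi_n\to0$. For the paired-difference estimator, see Hsing and Carroll (1992).

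Define
$$
\tau=(\log d/n)^{1/2},\qquad g=\lambda^{1/2}\tau,\qquad \eta=\{(H+\log d)\log d\}^{1/2}/n.
$$
Then $s^{1/2}g/\lambda=r$ and $s\eta/\lambda\le r_H+r^2$.

**Lemma 2.** *Let Assumptions 1 and 2 hold, and let $r+r_H\le c_0$ for a sufficiently small constant $c_0$. With probability at least $1-\pi_n-C/d$, the event in Assumption 2 holds,*
$$
\|v\|_2\le C(\|Xv\|_2+\tau\|v\|_1),\qquad \|Xv\|_2\le C(\|v\|_2+\tau\|v\|_1)\qquad(v\in\mathbb R^d), \tag{5}
$$
*and*
$$
\|G\|_{\max}\le C(g+\eta),\qquad \|N\|_{\max}\le C\eta. \tag{6}
$$

The next two theorems hold on the event of Lemma 2, for every solution of (3). In both, $C_1$ is a sufficiently large constant.

**Theorem 1.** *For every $\rho\ge C_1\eta$,*
$$
D(\mathcal V,\hat{\mathcal V}_\rho)\le C\psi(\rho),\qquad \psi(\rho)=\frac{s\rho}{\lambda}+\Big(\frac{\log d}{n\rho}\Big)^{1/2}1(\rho<C_1g).
$$
*In particular, $\rho=C_1\eta+\min(\lambda r^{2/3}/s,\,C_1g)$ gives*
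$$
D(\mathcal V,\hat{\mathcal V}_\rho)\le C\{\min(r^{2/3},s^{1/2}r)+r_H\}. \tag{7}
$$

**Theorem 2.** *Let $K=1$. For every $\rho\ge C_1(\eta+g/\|V\|_1)$,*
$$
D(\mathcal V,\hat{\mathcal V}_\rho)\le C(\rho\|V\|_1s^{1/2}+s\eta)/\lambda.
$$
*In particular, the smallest such $\rho$ gives*
$$
D(\mathcal V,\hat{\mathcal V}_\rho)\le C(r+r_H). \tag{8}
$$

**Remark 1.** For $H=n/2$, the term $r_H$ has order $s(\log d/n)^{1/2}/\lambda$, which is the bound of Tan et al. (2018a). For $H\le\log d$ we have $r_H\le r^2$, so this term is negligible. The gain in $s$ comes from taking $\rho$ below the max norm of the noise, a range that earlier analyses exclude.

These values of $\rho$ involve unknown quantities, but a validation sample can choose among them. Compute $\hat{\mathcal V}_\rho$ for $\rho=2^{-j}$, $0\le j\le\log_2n$, and let $V_\rho$ be a basis of it. Form $\hat M'$ and $\hat\Sigma'$ from a second sample of size $n$. Let $\hat{\mathcal V}$ be the $K$-dimensional candidate that maximizes
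$$
\mathrm{tr}\{(V_\rho^T\hat\Sigma'V_\rho)^{-1}V_\rho^T\hat M'V_\rho\}.
$$

**Corollary 1.** *Under the conditions of Lemma 2, with probability at least $1-2\pi_n-C/d$, the subspace $\hat{\mathcal V}$ satisfies (7). If $K=1$, it also satisfies (8).*

### 4.2 A lower bound for two directions

Let $e_1,\dots,e_d$ be the coordinate vectors, and let $f=(s-2)^{-1/2}(e_3+\dots+e_s)$. Consider
$$
x\sim N_d(0,I),\qquad v_1=e_1,\qquad v_2=(e_2+f)/\sqrt2,\qquad y=\text{the polar angle of }(v_1^Tx,v_2^Tx). \tag{9}
$$

**Theorem 3.** *Fix $H\ge3$ and $\alpha\in(0,1)$. Let $s\to\infty$ with $s\le n^{1-\alpha}$ and $2n\le d\le n^{1+\alpha/3}$. Use the sliced estimator with $K=2$ in model (9). There is $c=c(H,\alpha)>0$ such that, with probability tending to one, for every $\rho>0$ and every solution of (3),*
$$
D(\mathcal V,\hat{\mathcal V}_\rho)\ge c\,r_*,\qquad r_*=\min\Big\{\Big(\frac{s}{n\log d}\Big)^{1/3},\ s\Big(\frac{\log d}{n}\Big)^{1/2}\Big\}.
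$$

In model (9), $\lambda$ is a constant. Theorem 3 therefore matches (7) up to a factor $(\log d)^{2/3}$, and up to a constant when $n\ge s^4(\log d)^5$. Since $r_*/r\to\infty$, no rule for choosing $\rho$ makes the estimator minimax optimal for $K=2$.

**Remark 2.** The intuition is that a direction $v$ pays the penalty $\rho\|v\|_1^2$, and so is thresholded at level $\rho\|v\|_1$. A spread-out direction incurs a bias of order $s\rho/\lambda$. A concentrated direction is thresholded too little, and collects inactive covariates until its $\ell_1$ norm reaches $g/\rho$. One tuning parameter can suit either direction, but not both. Balancing the two errors gives the cube root.

## 5 An Extension to Sparse Principal Fitted Components

Let $P$ be any projection of bounded rank that depends only on the responses and annihilates constants. This covers principal fitted components with finitely many basis functions (Cook and Forzani, 2008), unequal slices and categorical responses.

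Take $\hat M=X^TPX$, $W=P$, $a=0$ and $H=\mathrm{rank}(P)+1$. Then (2) holds, except that $\sum_i|W_{ii}|=H-1$. The proofs only need this sum to be bounded. Hence Lemma 2, Theorems 1 and 2, and Corollary 1 remain true, with constants that also depend on $H$.

## 6 Discussion

With few slices, the convex formulation needs a sample size only linear in $s$. A refinement step cannot improve its worst-case rate for one direction. For two directions, the program alone cannot attain the minimax rate.

Our proofs use the constraint $\Pi\succeq0$, which is part of the problem stated by Tan et al. (2018a). The soft-thresholding step of their algorithm does not enforce it, and it does not follow from $X\Pi X^T\succeq0$ when $\hat\Sigma$ is singular. An implementation must impose it for our guarantees to apply.

Some questions remain open. We have not closed the logarithmic gap between Theorems 1 and 3. The lower bound is proved only for fixed $\lambda$ and $H$, and for the stated range of $d$. We have also not shown that the term $r_H$ is necessary.

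## Appendix A Proof of Lemma 2

The vector $x$ is sub-Gaussian. Let $m=\lfloor c'n/\log d\rfloor$ for a small constant $c'$. With probability at least $1-C/d$, the $m$-sparse eigenvalues of $\hat\Sigma$ lie between two positive constants. This follows from covariance concentration (Vershynin, 2012, Remark 5.40) and a union bound over supports. Centring changes these eigenvalues by at most $m\|\bar x\|_\infty^2\le Cc'$.

Split $v$ into blocks $v_{(1)},v_{(2)},\dots$ of $m$ coordinates, in decreasing order of magnitude. Then $\sum_{j\ge2}\|v_{(j)}\|_2\le m^{-1/2}\|v\|_1$. Both parts of (5) follow from the triangle inequality.

Let $\mathcal E$ have rows $\epsilon_i^T$. The matrix $Q$ annihilates constants and the columns of $(z_1,\dots,z_n)^T$, so $R=n^{-1/2}Q\mathcal E$. Condition on all $(y_i,z_i)$, which fixes $Q$, $W$ and $U$. By (1) and Assumption 1, the rows of $\mathcal E$ are then independent, centred and sub-Gaussian.

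Let $u_k$ be the $k$th column of $U$. By (2) and Assumption 2, $G_{jk}$ has sub-Gaussian norm at most
$$
Cn^{-1/2}\|Wu_k\|_2\le Cn^{-1/2}(\lambda+H/n)^{1/2}.
$$
A union bound gives the first part of (6).

Next, $N=n^{-1}\mathcal E^TQWQ\mathcal E$. The matrix $QWQ-W=-UU^TW-QWUU^T$ has nuclear norm at most $2K$. Thus $\sum_i|(QWQ)_{ii}|\le C$, and the conditional mean of $N_{jk}$ is $O(1/n)$. Apply the Hanson–Wright inequality (Rudelson and Vershynin, 2013) to the sum and the difference of columns $j$ and $k$ of $\mathcal E$. With probability at least $1-4e^{-t}$, $N_{jk}$ is within
$$
Cn^{-1}(\|W\|_Ft^{1/2}+\|W\|_{\rm sp}t)
$$
of its mean. Take $t=4\log d$ and use a union bound. ∎

## Appendix B Proofs of Theorems 1 and 2

We work on the event of Lemma 2, with $\rho\ge C_1\eta$. Since $\tau s^{1/2}\le c_0$, (5) gives $\|Xv\|_2\asymp\|v\|_2$ for $s$-sparse $v$. Hence the singular values of $\tilde V$ are of order one, $\|\tilde\Pi\|_1\le Cs$ and $\|B\|_{\max}\le C$. Define
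$$
F=X\hat\Pi X^T,\quad A=B^T\hat\Pi B=U^TFU,\quad \delta^2=K-\mathrm{tr}A,\quad \Delta=\hat\Pi-\tilde\Pi,\quad \nu=\tau(s+\|\hat\Pi\|_1)^{1/2}.
$$
Feasibility gives $0\preceq A\preceq I$ and $\mathrm{tr}(R\hat\Pi R^T)=\mathrm{tr}F-\mathrm{tr}A\le\delta^2$.

### B.1 Preliminary bounds

We have $a\,\mathrm{tr}F\le aK$ and $\langle\hat\Lambda,I-A\rangle\ge\lambda\delta^2$. Therefore (4) implies
$$
\lambda\delta^2+\{\mathcal L(\hat\Pi)-\mathcal L(\tilde\Pi)\}\le2\langle G,\hat\Pi B\rangle+\langle N,\Delta\rangle+\rho(\|\tilde\Pi\|_1-\|\hat\Pi\|_1). \tag{10}
$$
The term in braces is non-negative, by optimality.

Since $\|\hat\Pi^{1/2}B\|_{\rm sp}\le1$, Lemma 1 gives $|\langle G,\hat\Pi B\rangle|\le K\|G\|_{\max}\|\hat\Pi\|_1^{1/2}$. Also $\langle N,\Delta\rangle=\langle N,\hat\Pi\rangle\le\rho\|\hat\Pi\|_1/2$. Substituting into (10), and using $\rho\ge\eta\ge\tau^2$, we obtain
$$
\|\hat\Pi\|_1\le C(s+g^2/\rho^2),\qquad \nu\le C\tau(s^{1/2}+g/\rho)\le C. \tag{11}
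$$

The next lemma replaces the use of $s^2$-sparse eigenvalues in earlier proofs.

**Lemma 3.** *We have $\|\hat\Pi\|_{\rm sp}\le C$, and*
$$
\|(I-\tilde VB^T)\hat\Pi^{1/2}\|_{\rm sp}+\|\Delta\|_{\rm sp}+\|\Delta B\|_F+D(\mathcal V,\hat{\mathcal V}_\rho)\le C(\delta+\nu), \tag{12}
$$
$$
\|\tilde\Pi\|_1-\|\hat\Pi\|_1\le Cs(\delta+\nu)-\|\Delta\|_1/2. \tag{13}
$$

*Proof.* Let $O=(I-\tilde VB^T)\hat\Pi^{1/2}$ and let $u$ be a unit vector. Then $\|XOu\|_2=\|R\hat\Pi^{1/2}u\|_2\le\delta$. By Lemma 1, $\|Ou\|_1\le\|\hat\Pi\|_1^{1/2}+Cs^{1/2}$. So (5) gives $\|O\|_{\rm sp}\le C(\delta+\nu)$.

Now $\hat\Pi^{1/2}=\tilde VB^T\hat\Pi^{1/2}+O$ and $\delta+\nu\le C$. It follows that $\|\hat\Pi\|_{\rm sp}\le C$ and $\|\hat\Pi-\tilde VA\tilde V^T\|_{\rm sp}\le C(\delta+\nu)$. Since $\|I-A\|_{\rm sp}\le\delta^2\le C\delta$, this bounds $\|\Delta\|_{\rm sp}$. The bound on $\Delta B$ follows from
$$
\Delta B=\tilde V(A-I)+O\hat\Pi^{1/2}B.
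$$
The matrix $\tilde\Pi$ has range $\mathcal V$, and its non-zero eigenvalues are bounded below. The Davis–Kahan theorem thus gives $D\le C\|\Delta\|_{\rm sp}$, which proves (12).

Next, $X\Delta=U(\Delta B)^T+R\hat\Pi$, so $\|X\Delta\|_F\le C(\delta+\nu)$. Applying (5) to each column of $\Delta$ gives
$$
\|\Delta_{SS}\|_1\le s^{1/2}\sum_{j\in S}\|\Delta e_j\|_2\le Cs\|X\Delta\|_F+C\tau s^{1/2}\|\Delta\|_1\le Cs(\delta+\nu)+\|\Delta\|_1/4.
$$
Since $\|\tilde\Pi\|_1-\|\hat\Pi\|_1\le2\|\Delta_{SS}\|_1-\|\Delta\|_1$, we obtain (13). ∎

### B.2 Proof of Theorem 1

Write $\psi=\psi(\rho)$. We first deduce from (11) that $\nu\le C\psi$. If $\rho\ge C_1g$, then $\psi\ge s\tau$, which suffices. Otherwise $\psi\ge s\rho+\tau\rho^{-1/2}$. In this case $\tau g/\rho\le\tau^2/\rho\le\tau\rho^{-1/2}$. Also $\tau s^{1/2}$ is at most $\tau\rho^{-1/2}$ if $s\rho\le1$, and at most $s\rho$ if not.

Let $\xi$ and $b$ be corresponding columns of $G$ and $B$. Since $\tilde\Pi\xi=0$ and $b^T\hat\Pi b\le1$, we have both
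$$
\xi^T\hat\Pi b\le(\xi^T\Delta\xi)^{1/2}\le\|\xi\|_\infty\|\Delta\|_1^{1/2},\qquad \xi^T\hat\Pi b=\xi^T\Delta b\le C\|\xi\|_\infty\|\Delta\|_1.
$$
By (6), for $C_1$ large,
$$
\begin{aligned}
2\langle G,\hat\Pi B\rangle+\langle N,\Delta\rangle&\le C\eta\|\Delta\|_1+Cg\min(\|\Delta\|_1^{1/2},\|\Delta\|_1)\\
&\le\rho\|\Delta\|_1/4+C(g^2/\rho)\,1(\rho<C_1g).
\end{aligned}
$$
Combining this with (10) and (13) gives $\lambda\delta^2+\rho\|\Delta\|_1/4\le C\lambda\psi(\delta+\psi)$. Hence
$$
\delta+\nu\le C\psi,\qquad \|\Delta\|_1\le C\lambda\psi^2/\rho. \tag{14}
$$
The first claim now follows from (12).

For (7), suppose that the stated $\rho$ is below $C_1g$. Then $\rho\ge\lambda r^{2/3}/s$, so $\tau^2/\rho\le r^{4/3}$. The term $s\rho/\lambda$ is bounded by direct substitution. ∎

### B.3 Proof of Theorem 2

Now $\tilde V$, $B$ and $G$ are vectors. Let $\ell=\|\tilde V\|_1\asymp\|V\|_1$, $w=\hat\Pi B$ and $h=w-\tilde V=\Delta B$. By Lemma 1,
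$$
\|\hat\Pi\|_1\ge\|w\|_1^2\ge2\ell\|w\|_1-\ell^2.
$$
Therefore
$$
\|\tilde\Pi\|_1-\|\hat\Pi\|_1\le2\ell(\ell-\|w\|_1)\le4\ell s^{1/2}\|h\|_2-2\ell\|h\|_1. \tag{15}
$$
Also $\langle G,\hat\Pi B\rangle=G^Th\le\|G\|_{\max}\|h\|_1$.

Write $\rho=\rho_1+\rho_2$ with $\rho_2=2\|N\|_{\max}$. Since $\ell$ is bounded below, the condition on $\rho$ gives $\rho_1\ell\ge\|G\|_{\max}$. In (10), apply (15) to the part of the penalty with weight $\rho_1$, and (13) to the part with weight $\rho_2$. The negative terms absorb both noise terms. With (12), this leaves
$$
\lambda\delta^2\le C(\rho\ell s^{1/2}+s\eta)(\delta+\nu).
$$
Finally, $g/\rho\le\|V\|_1\le Cs^{1/2}$, so (11) gives $\nu\le Cr\le C\rho\ell s^{1/2}/\lambda$. The result follows from (12). ∎

## Appendix C Proof of Corollary 1

Condition on the first sample, and define the matrices of §3.1 from the second. Fix a $K$-dimensional candidate $\mathcal U$. Repeat Appendix A with an orthonormal basis of $\mathcal U+\mathcal V$ in place of the coordinate vectors. On the event in Assumption 2, and outside a set of probability $C/d^2$, every $v\in\mathcal U+\mathcal V$ satisfies
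$$
\|Xv\|_2\asymp\|v\|_2,\qquad \|G^Tv\|_2\le C(g+\eta)\|v\|_2,\qquad |v^TNv|\le C\eta\|v\|_2^2.
$$
Applying these bounds to $v-\tilde VB^Tv$ replaces $\|v\|_2$ by $\|Rv\|_2$ in the last two. The first shows that $\|Rv\|_2$ is comparable to the distance from $v$ to $\mathcal V$.

The score of $\mathcal U$ is $\langle\hat M',\Pi\rangle$, where $\Pi$ is the sum of outer products of a $\hat\Sigma'$-orthonormal basis of $\mathcal U$. Put $D=D(\mathcal V,\mathcal U)$. Then $K-\mathrm{tr}(B^T\Pi B)=\mathrm{tr}(R\Pi R^T)\asymp D^2$. Since $\eta/\lambda$ is small, (4) gives
$$
c\lambda D^2-C(g+\eta)D\le\mathrm{tr}\hat\Lambda+aK-\langle\hat M',\Pi\rangle\le C\lambda D^2+C(g+\eta)D.
$$
By a union bound over candidates, the selected one has error at most a constant times the best error plus $C(g+\eta)/\lambda$. The last term is $O(r+r_H)$. For each of the two prescribed values of $\rho$, the grid contains a point in $[\rho,2\rho]$. Theorems 1 and 2 complete the proof. ∎

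## Appendix D Proof of Theorem 3

Constants may now depend on $H$ and $\alpha$. We work on an event of probability tending to one that does not depend on $\rho$. All $o(\cdot)$ terms are uniform over the range of $\rho$ being discussed. We use the notation of Appendix B and write $D=D(\mathcal V,\hat{\mathcal V}_\rho)$.

### D.1 Preliminaries

Take $W=P$ and $a=0$, as in §5. Then $N\succeq0$. The population slice means of $z$ are equally spaced on a circle, so
$$
\hat\Lambda=\lambda_0I+o(1),\qquad \lambda_0=\frac\pi4\Big\{\frac{\sin(\pi/H)}{\pi/H}\Big\}^2\in(0,1).
$$
Thus Appendix B applies for $\rho\ge C_1\eta$, with $\lambda=\lambda_0/2$, $g\asymp\tau$ and $\eta\asymp\tau^2$. Bernstein's inequality gives
$$
\|\hat\Sigma-I\|_{\max}\le C\tau,\qquad \tilde V=V\{I+O(\tau)\},\qquad \|B-V\|_{\max}\le C\tau. \tag{16}
$$
Note also that $r_*\le n^{-\alpha/3}$ and $\tau s^{1/2}=o(r_*)$. We need three further facts.

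*Rescaling.* We have $0\le\mathcal L(\hat\Pi)\le2$, and $\mathcal L$ is positively homogeneous. So if $\Pi/(1+\omega)$ is feasible for some $\omega\ge0$, then
$$
\mathcal L(\Pi)\le\mathcal L(\hat\Pi)+2\omega. \tag{17}
$$
Since $\hat\Sigma=BB^T+R^TR$, this applies with $\omega=\mathrm{tr}(R\Pi R^T)$ whenever $\Pi\succeq0$ and $B^T\Pi B\preceq I$.

*Optimality conditions.* Problem (3) is strictly feasible. Hence there are $\theta\ge0$, $Y\succeq0$ and a subgradient $Z$ of $\|\cdot\|_1$ at $\hat\Pi$ such that
$$
X^T(P-\theta I-Y)X\hat\Pi=\rho Z\hat\Pi,\qquad YF=FY=Y. \tag{18}
$$
Taking traces gives $\theta\,\mathrm{tr}F+\mathrm{tr}Y=\mathcal L(\hat\Pi)\le2$.

*Consequences of a small error.* Let $\rho\ge C_1\eta$. The projection onto $\hat{\mathcal V}_\rho$ commutes with $\hat\Pi$, so
$$
\|(I-VV^T)\hat\Pi V\|_F\le2\|\hat\Pi\|_{\rm sp}D\le CD. \tag{19}
$$
By (16) and Lemma 1, $\|\hat\Pi^{1/2}(B-V)\|_F\le C\nu$. Therefore $\|(I-VV^T)\hat\Pi B\|_F\le C(D+\nu)$. Let $h_j\in\mathbb R^2$ be the $j$th row of $\hat\Pi B$. Using $RV=0$, (5) and Lemma 1, we get
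$$
\Big(\sum_{j\notin S}\|h_j\|_2^2\Big)^{1/2}+\|R\hat\Pi B\|_F\le C(D+\nu). \tag{20}
$$

We also need a property of Gaussian points in the plane.

**Lemma 4.** *Let $\gamma_j$, $j\notin S$, be independent $N_2(0,I)$ vectors. With probability tending to one, for every power of two $k\in[(\log d)^2,n^{1-\alpha/8}]$ there is $t\asymp(\log d)^{1/2}$ such that:*

*(i) every point of the disc of radius $t+1/t$ equals $\sum_j\phi_j\gamma_j$ for some $\phi$ supported on $S^c$ with $\|\phi\|_1\le1$ and $\|\phi\|_2\le k^{-1/2}$;*

*(ii) $\sum_{j\notin S}(\|\gamma_j\|_2-t)_+^2\le k$.*

*Proof.* Let $m=d-s$, and define $t>1$ by $m\,\mathrm{pr}\{N(0,1)\ge t+1/t\}=2k$. Then $t\asymp(\log d)^{1/2}$ and $me^{-t^2/2}\le Ckt$.

We use the relative Vapnik–Chervonenkis inequality (Anthony and Shawe-Taylor, 1993). It bounds by $Cm^3e^{-mu^2/4}$ the probability that some half-plane of mass $p$ has empirical mass below $p-up^{1/2}$. Take $u^2=k/(2m)$. With probability at least $1-Cd^3e^{-k/8}$, every half-plane at distance $t+1/t$ from the origin then contains at least $k$ points. Averaging $k$ of them shows that the convex set of sums in (i) has support function at least $t+1/t$ in every direction. This proves (i).

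For $p=2,4$, we have $mE(\|\gamma_j\|_2-t)_+^p\le p!\,me^{-t^2/2}t^{-p}\le Ckt^{1-p}$. By Chebyshev's inequality, (ii) fails with probability at most $C/k$. Summed over powers of two, all the failure probabilities are $o(1)$. ∎

We now treat five ranges of $\rho$ that together cover $(0,\infty)$. The constants $c_1$ and $c_2$ will be small, and $C_2$ and $C_3$ large. In the last four ranges, $\rho\ge C_1\eta$.

### D.2 The range $\rho\le n^{\alpha/7-1}$

Suppose $D\le r_*$, so that $\hat{\mathcal V}_\rho$ has dimension two. Since $d\ge2n$, the $n-1$ non-zero singular values of $X$ are of order $(d/n)^{1/2}$. Every unit $v\in\hat{\mathcal V}_\rho$ is within $r_*$ of $\mathcal V$, and $(d/n)^{1/2}r_*\le n^{-\alpha/6}$. Hence
$$
\|Xv\|_2^2=1+o(1),\qquad \|PXv\|_2^2=\lambda_0+o(1),\qquad \|v\|_1\le s^{1/2}+d^{1/2}r_*.
$$

We can choose $v$ so that $Xv$ is an eigenvector of $Y$. If $\mathrm{rank}(Y)\le1$, take $v$ with $YXv=0$. Otherwise, $FY=Y$ and $\mathrm{tr}F\le2$ force $F$ to be a projection of rank two with the same range as $Y$. That range contains the two-dimensional space $X\hat{\mathcal V}_\rho$, and so equals it.

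Since $v$ lies in the range of $\hat\Pi$, (18) gives $X^T(P-\mu I)Xv=\rho Zv$ for some $\mu$. For every $\mu$, we have $\|(P-\mu I)Xv\|_2^2\ge\lambda_0(1-\lambda_0)-o(1)$. Thus $c(d/n)^{1/2}\le\rho d^{1/2}\|v\|_1$, that is,
$$
c\le n\rho\{(s/n)^{1/2}+(d/n)^{1/2}r_*\}\le2n^{\alpha/7-\alpha/6}.
$$
This is a contradiction for large $n$, so $D>r_*$.

### D.3 The range $n^{\alpha/7-1}\le\rho\le c_1r_*/s$

Put $L=\tau/\rho\ge1/c_1$ and $\Gamma=\tau^2/\rho$. Both $\Gamma$ and $s\rho$ are bounded by negative powers of $n$. Since $r_*^3\le s\tau^2/(\log d)^2$,
$$
s\rho\le c_1^{3/2}\,\Gamma^{1/2}/\log d,\qquad r_*\le\Gamma^{1/2}/\log d. \tag{21}
$$
By (11), (14) and the identity $\tau s^{1/2}=(\Gamma s\rho)^{1/2}$,
$$
\delta\le C\Gamma^{1/2},\qquad \|\Delta\|_1\le CL^2,\qquad \tau s^{1/2}\le\nu=o(\Gamma^{1/2}/\log d). \tag{22}
$$

Let $G_j$ be the $j$th row of $G$, and let $\sigma=\sum_{j\notin S}G_j^Th_j$. Since $G^T\tilde V=0$, the corresponding sum over $S$ is at most $C\tau s^{1/2}\|\Delta B\|_F$ in absolute value. Hence
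$$
\langle G,\hat\Pi B\rangle=\sigma+o(\Gamma/\log d),\qquad \langle N,\hat\Pi\rangle=\langle N,\Delta\rangle\le C\Gamma^2=o(\Gamma/\log d). \tag{23}
$$

Condition on the responses and the active covariates. For $j\notin S$ we then have $G_j=n^{-1/2}\Omega^{1/2}\gamma_j$, where the $\gamma_j$ are independent standard normal vectors and
$$
\Omega=U^TPQPU=\hat\Lambda-\hat\Lambda^2=\lambda_0(1-\lambda_0)I+o(1).
$$
Apply Lemma 4 with $k$ between $C_2\log d/\rho$ and twice this value. By (5), each $\phi$ in part (i) satisfies $\|R\phi\|_2^2\le C/k$. Note that $L^2/k\le\Gamma/(C_2\log d)$ and $k/n\le2C_2\Gamma$. In what follows, unnumbered constants do not depend on $c_1$ or $C_2$ until these are fixed.

*Step 1: the inactive covariates contribute $\sigma\ge c\Gamma$.* Let $q$ be a unit vector with $\tilde Vq$ proportional to $e_1$, so that $\|\tilde Vq\|_1\le2$. Lemma 4(i) gives $\phi$ with $\phi^TGq\ge c'\tau$ for a constant $c'>0$. Let $\phi'=(I-\tilde VB^T)\phi$. By (16), $\|\phi'\|_1\le1+C\tau s^{1/2}\le2$.

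Let $b=c'L/12$, which is at least one for $c_1$ small, and define
$$
\Pi_1=(\tilde V+b\phi'q^T)(\tilde V+b\phi'q^T)^T.
$$
Then $B^T\Pi_1B=I$ and $\|\Pi_1\|_1\le\|\tilde\Pi\|_1+12b^2$. By (4),
$$
\mathcal L(\Pi_1)-\mathcal L(\tilde\Pi)\ge2c'\tau b-12\rho b^2=c'^2\Gamma/12.
$$
Since $\mathrm{tr}(R\Pi_1R^T)\le CL^2/k=o(\Gamma)$, (17) gives $\mathcal L(\hat\Pi)-\mathcal L(\tilde\Pi)\ge c\Gamma$. On the other hand, (10), (13) and (21)–(23) bound this difference by $2\sigma+o(\Gamma)$. Hence $\sigma\ge c\Gamma$.

*Step 2: moving the inactive rows.* We show that, unless $D$ is large, the objective increases when the weight of the inactive rows is moved to more extreme noise coordinates.

Let $\bar\gamma_j$ be the projection of $\gamma_j$ onto the disc of radius $t$. For $j\notin S$, let $\phi^{(j)}$ represent $(1+t^{-2})\bar\gamma_j$ as in Lemma 4(i). Let $\Phi$ have columns $\phi^{(j)}$ for $j\notin S$, and zero columns otherwise. Define
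$$
T=\tilde VB^T+(I-\tilde VB^T)\Phi,\qquad \Pi_2=T\hat\Pi T^T.
$$
Then $B^TT=B^T$, $RT=R\Phi$ and $G^TT=G^T\Phi$. It follows that $B^T\Pi_2B=A$ and
$$
\mathrm{tr}(R\Pi_2R^T)\le Ck^{-1}\|\hat\Pi_{S^cS^c}\|_1\le C\Gamma/(C_2\log d). \tag{24}
$$
By Lemma 4(ii), the Cauchy–Schwarz inequality and (20),
$$
\langle G,\Pi_2B\rangle=\sum_{j\notin S}(G^T\phi^{(j)})^Th_j\ge(1+t^{-2})\sigma-C(C_2\Gamma)^{1/2}(D+\nu). \tag{25}
$$

It remains to bound the penalty. Let $\Xi$ have columns $\mathrm{sign}(v_i)/\|v_i\|_1$ for $i=1,2$, and let $T_0=V\Xi^T+\Phi$. Every column of $T_0$ has $\ell_1$ norm at most one, so $\|T_0\hat\Pi T_0^T\|_1\le\|\hat\Pi\|_1$. Moreover,
$$
T-T_0=V\Theta^T,\qquad \Theta=(I-\Phi)^TB\tilde V^TV-\Xi.
$$
By (16), $\|\Theta-(V-\Xi)\|_{\max}\le C\tau$. The columns of $V-\Xi$ have bounded length and are orthogonal to $\mathcal V$. Thus (12) and Lemma 1 give $\|\hat\Pi^{1/2}\Theta\|_F\le C(\delta+\nu)\le C\Gamma^{1/2}$. Expanding $\Pi_2$ and using Lemma 1 again,
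$$
\|\Pi_2\|_1-\|\hat\Pi\|_1\le2\|T_0\hat\Pi\Theta V^T\|_1+\|V\Theta^T\hat\Pi\Theta V^T\|_1\le C(s\|\hat\Pi\|_1\Gamma)^{1/2}+Cs\Gamma.
$$
By (11), (21) and (22), this implies
$$
\rho(\|\Pi_2\|_1-\|\hat\Pi\|_1)\le C(s\rho+\tau s^{1/2})\Gamma^{1/2}\le\{Cc_1^{3/2}+o(1)\}\Gamma/\log d. \tag{26}
$$

Apply (17) to $\Pi_2$, and use (4), $N\succeq0$ and (23)–(26). We obtain
$$
2t^{-2}\sigma\le C(C_2\Gamma)^{1/2}(D+\nu)+C\{C_2^{-1}+c_1^{3/2}+o(1)\}\Gamma/\log d.
$$
By Step 1, the left side is at least $c\Gamma/\log d$. Fix $C_2$ large and $c_1$ small. Then $D+\nu\ge c\Gamma^{1/2}/\log d$, and (21) and (22) give $D\ge cr_*$.

### D.4 The range $c_1r_*/s\le\rho\le c_2/s$

Here $\tau/\rho=o(s^{1/2})$. By (11) and (14),
$$
\nu\le C\tau s^{1/2},\qquad \delta\le Cc_2+o(1),\qquad \|\Delta\|_1\le\{Cc_2+o(1)\}s.
$$
Take $c_2$ small enough that $\delta^2\le1/2$. Then $\mathrm{tr}F\ge3/2$, so $\theta\le2$.

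Let $u_2$ and $b_2$ be the second columns of $U$ and $B$. Put $m=(I-\tilde VB^T)f$ and $w=\hat\Pi b_2$. Since $Xm=Rf$, multiplying (18) by $m^T$ and $b_2$ gives
$$
\rho\,m^TZw=(Rf)^T(P-\theta I-Y)Fu_2. \tag{27}
$$

We first bound the left side from below. By (16), $\|m-f/2\|_1=o(s^{1/2})$. Using (12) on $S$ and Lemma 1 on $S^c$,
$$
\|w-f/\sqrt2\|_1\le o(s^{1/2})+Cs^{1/2}(\delta+\nu)+\|\Delta\|_1^{1/2}\le\{Cc_2^{1/2}+o(1)\}s^{1/2}.
$$
On the block $\{3,\dots,s\}^2$, the entries of $\tilde\Pi$ exceed $1/(3s)$. So $Z_{ij}=1$ for all but at most $3s\|\Delta\|_1$ entries of this block, and $f^TZf\ge\{1-Cc_2-o(1)\}s$. For $c_2$ small, these bounds give $m^TZw\ge s/4$.

For the right side, let $\chi=\|R\hat\Pi B\|_F=\|QFU\|_F$, and note that $\|Rf\|_2\le C$. Writing $Fu_2=UU^TFu_2+QFu_2$ gives
$$
|(Rf)^T(P-\theta I)Fu_2|\le\|G^Tf\|_2+C\chi\le C(\tau s^{1/2}+\chi).
$$
The vector $p=YFu_2$ satisfies $Fp=p$ and $\|p\|_2\le2$. Thus $Qp=QFUU^Tp+QFQp$. Since $\|QFQ\|_{\rm sp}\le\delta^2\le1/2$, we get $\|Qp\|_2\le4\chi$, and hence $|(Rf)^Tp|\le C\chi$.

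By (20) and (27), $s\rho\le C(D+\tau s^{1/2})$. Since $s\rho\ge c_1r_*$ and $\tau s^{1/2}=o(r_*)$, we conclude that $D\ge cr_*$.

### D.5 The range $c_2/s\le\rho\le C_3(s^{-1/2}+\tau)$

Here $\rho=o(1)$, and $\nu=o(1)$ by (11). By Lemma 1, the terms in $\mathcal L(\hat\Pi)$ that involve $G$ and $N$ are $o(1)$.

Write $f=(v_2+v_\perp)/\sqrt2$, where $v_\perp=(f-e_2)/\sqrt2$ is orthogonal to $\mathcal V$. By (19) and the bound following it, $f^T\hat\Pi f\ge A_{22}/2-CD-o(1)$. Also $\|\hat\Pi\|_1\ge(s-2)f^T\hat\Pi f$. With $\varrho=\min\{(s-2)\rho,2\lambda_0\}$, we obtain
$$
\mathcal L(\hat\Pi)\le\lambda_0+(\lambda_0-\varrho/2)A_{22}+CD+o(1)\le2\lambda_0-\varrho/2+CD+o(1). \tag{28}
$$

Now consider $e_1e_1^T+uu^T$ with $u=e_2\cos\varphi+f\sin\varphi$ and $\varphi\in[0,\pi/4]$. On the fixed space spanned by $e_1$, $e_2$ and $f$, the quadratic form of $\hat\Sigma$ is $I+o(1)$. So this matrix is feasible after multiplication by $1-o(1)$.

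If $\varrho=2\lambda_0$, the choice $\varphi=0$ has objective value $3\lambda_0/2-o(1)$. Otherwise the objective value is
$$
\lambda_0(3+\sin2\varphi)/2-\varrho\sin^2\varphi+o(1),
$$
and its maximum over $\varphi$ is $\{3\lambda_0-\varrho+(\lambda_0^2+\varrho^2)^{1/2}\}/2+o(1)$. Since $\varrho$ is bounded below, in both cases the value exceeds $2\lambda_0-\varrho/2$ by a positive constant. By (28), $D\ge c$.

### D.6 The range $\rho\ge C_3(s^{-1/2}+\tau)$

Let $\Pi_0$ agree with $\hat\Pi$ on $\{1,2\}^2$ and vanish elsewhere, and let $\mu=\|\hat\Pi-\Pi_0\|_1$. By (4) and (16), the entries of $\hat M$ outside this block are at most $C(s^{-1/2}+\tau)$ in absolute value. Hence
$$
\mathcal L(\Pi_0)\ge\mathcal L(\hat\Pi)+\{\rho-C(s^{-1/2}+\tau)\}\mu.
$$

Let $P_0$ be the projection onto the span of $Xe_1$ and $Xe_2$. By (16), $\|P_0Xe_j\|_2\le C\tau$ for $j\ge3$. Therefore
$$
X\Pi_0X^T=P_0FP_0-P_0X(\hat\Pi-\Pi_0)X^TP_0
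$$
has spectral norm at most $1+C\tau\mu$. Its rank is at most two, so $\Pi_0/(1+C\tau\mu)$ is feasible. By (17), $\mathcal L(\Pi_0)\le\mathcal L(\hat\Pi)+C\tau\mu$.

For $C_3$ large, the two inequalities force $\mu=0$. Then $\hat{\mathcal V}_\rho\subseteq\mathrm{span}(e_1,e_2)$, and $D\ge2^{-1/2}$. This completes the proof of Theorem 3. ∎
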